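# One Easy Token Is Enough: Progressive Unmasking Can Learn Its Own Order in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive unmasking (PUMA) trains a masked diffusion model on the states visited by its own decoding policy. Its sample-complexity guarantee assumes that an oracle supplies a good order. We show how to dispense with the oracle. Consider models whose unmasking rates are linear in given features, and suppose that one of them predicts *some* masked token correctly at every state and abstains on the rest. The easy position may depend arbitrarily on the instance, and it is never labeled. We give a polynomial-time algorithm that keeps PUMA's forward process, changes its loss, and learns the order and the denoiser together. Up to any $\varepsilon$, the resulting sampler is as close to the data in KL divergence as the best member of a given exponential family. No coverage or mixing condition is needed. Under a standard cryptographic assumption, learning becomes intractable if easy tokens are promised only along one policy's trajectories, or if linear rates are replaced by a softmax.

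## 1 Introduction

Masked diffusion models (MDMs) fill in a sequence in an order chosen at inference time [1, 2]. The choice matters because one forward pass can solve only some prediction problems. In a Sudoku puzzle, a few cells follow from simple rules, while the others require long deductions [3].

Kim, Geuter, Alvarez-Melis, Kakade and Chen [4] exploit this during training. Their method, PUMA, reveals the tokens of a training sequence in the order that the current model would decode them. They prove that this preserves the loss minimizer, and that it can save exponentially many samples when an oracle supplies the order. Whether training can *find* a good order is left to experiment.

Finding the order looks like a hard exploration problem. Data come without orders, there are exponentially many states, and a better order may pay off only after a long run of correct choices. Confidence is an unreliable guide, since it cannot separate a token that is truly random from one that the model has failed to compute.

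We introduce **Progressive Unmasking with Rollout-scored Rates (PURR)**. It completes the sequence once from the model's proposed token and once from the real token, and penalizes the proposal by the difference in score. Our main theorem states that **one predictable token per state suffices** for polynomial-time learning. For a given exponential family $\{p_\theta\}$, PURR outputs a sampler $q$ with
$$\mathrm{KL}(p_{\rm data}\|q)+\mathrm{KL}(q\|p_\theta)\le \mathrm{KL}(p_{\rm data}\|p_\theta)+\varepsilon\qquad\text{for every }\theta .$$
The algorithm never samples from or normalizes $p_\theta$. For tasks with a unique solution, no such family is needed: solved instances alone suffice to learn a solver. To our knowledge, this is the first polynomial-time guarantee for learning an instance-dependent order, together with the token distributions, for arbitrary features and stochastic data.

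## 2 Preliminaries

**Notation.** A sequence $x\sim p=p_{\rm data}$ has $L$ tokens from a vocabulary of size $m\ge2$. It also carries a prompt $u$, which is never masked. Entropies and divergences are conditioned on the prompt and averaged over it. A *state* $z$ is a partially masked sequence. A *data state* is obtained by masking at least one token of a sequence in the support of $p$. We write $p^i(v\mid z)$ for the posterior of a masked token. A *move* $(i,v)$ writes $v$ at the masked position $i$, producing $z^{i\leftarrow v}$.

**MDM inference.** A model consists of a policy $g(i\mid z)$ and a denoiser $f^i(v\mid z)$. A *rollout* repeatedly draws $i\sim g$ and $v\sim f^i$ until no mask remains. Rollouts from the fully masked state have law $q$, and we also use $q$ to name the model.

**Teacher-forced chain.** Given $x\sim p$, PUMA's chain $z_0,\dots,z_L$ starts fully masked, draws $i_t\sim g(\cdot\mid z_t)$, and reveals $x^{i_t}$. A *training pair* is $(x,z_t)$ with $t$ uniform in $\{0,\dots,L-1\}$. We keep the model fixed while a chain runs.

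**Linear rates.** We describe the policy and the denoiser jointly by nonnegative rates $a(i,v)$ on moves. Put $a(i)=\sum_v a(i,v)$ and $|a|=\sum_i a(i)$.

Fix features $\phi(z,i,v)\in\mathbb R^d$, with $d\ge2$, scaled so that $\sum_{i,v}\|\phi(z,i,v)\|\le1$. They may come from any frozen network. A *forward pass* evaluates them at one state. A parameter $w$ gives outputs
$$y_w(i,v)=\langle w,\phi(z,i,v)\rangle+\rho .$$
The rates $a_w$ are the positive parts of these outputs. If they sum to less than $1$, we add the same amount to every move to make the sum $1$. The model $q_w$ uses
$$g(i\mid z)=\frac{a_w(i)}{|a_w|},\qquad f^i(v\mid z)=(1-\delta)\frac{a_w(i,v)}{a_w(i)}+\frac{\delta}{m},$$
with $f^i$ uniform if $a_w(i)=0$. The small constants $\rho$ and $\delta$ are set in the appendix.

### 2.1 Prior work on learning the order

The closest result is the oracle-order bound of [4, Proposition 3]. Orders have been learned with variational objectives, auxiliary policies and likelihood rewards [5–8]. Xu et al. [8] bound the generation error by a pathwise likelihood, and Sheriff [9] bounds it by the excess risk along the teacher-forced chain of a given decoder. Those bounds evaluate an order, whereas our question is how to find one. Kim and No [10] document reasoning failures of confidence-based orders. For deterministic prediction, interleaving learning with easy-first inference goes back to [11, 12].

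Several of our ingredients are borrowed. Proposition 2 is a performance-difference identity [13]. Training on the learner's own states follows DAgger [14], and converting a global test into local losses follows moment-matching imitation learning [15]. The entropy term comes from maximum causal entropy [16], and Zhang et al. [17] train an energy model jointly with an any-order sampler. Repairing a predictor whenever a test refutes it is the pattern of outcome indistinguishability [18].

Imitation learning observes the expert's decisions, while here the expert's order is hidden. Our contribution is a loss that does not need that order, together with an algorithm that provably drives the loss down.

## 3 PURR: Progressive Unmasking with Rollout-scored Rates

Section 3.1 derives the loss, Section 3.2 gives the algorithm, and Section 3.3 states the guarantees. Formal statements and proofs are in Appendix A.

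### 3.1 Theoretical foundation of PURR

**One easy token.** Measure the error of rates $a$ at a data state by
$$\operatorname{err}(a,z)=\tfrac12\sum_{i,v}\big|a(i,v)-a(i)\,p^i(v\mid z)\big| .$$
A position with rate zero contributes nothing.

**Assumption 1.** There is $w^\star$ with $\|w^\star\|\le R$ such that, at every data state $z$, the rates $a^\star=\langle w^\star,\phi(z,\cdot,\cdot)\rangle$ satisfy
$$a^\star\ge0,\qquad |a^\star|\ge1,\qquad \operatorname{err}(a^\star,z)\le\zeta|a^\star| .$$

For $\zeta=0$, this says that some model selects at least one position and is correct wherever it selects. Our main bounds depend only on $\log R$, so the condition $|a^\star|\ge1$ amounts to a bound on numerical precision.

**Challenge.** The natural price of a position is its excess loss $\mathrm{KL}(p^i\|f^i)$. Cross-entropy reveals this only after adding the unknown entropy of $p^i$. Summing over a trajectory cancels the entropies, but couples all $L$ choices. We therefore ask:

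> *Is there an observable one-step loss that detects a bad order and is neutral toward every good one?*

**The gap.** Let $\mathcal L(q)$ be the expected sum of $-\log f$ over the tokens revealed along the model's teacher-forced chain. Let $\mathcal H(q)$ be the same quantity along its own rollout. A *test* is a function $D$ on complete sequences with $|D|\le B$. Define the *gap*
$$\Gamma(q,D)=\mathcal L(q)-\mathcal H(q)+\mathbb E_pD-\mathbb E_qD .$$
Every term can be estimated from samples. For $p_D\propto e^{D}$, Lemma 10 shows that
$$\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p_D)\le\mathrm{KL}(p\|p_D)+\Gamma(q,D).\tag{1}$$

**The cost of a move.** The *score* of a rollout is $D$ at its final sequence plus the sum of $-\log f$ over its moves. Let $V(z)$ be the expected score from $z$, and set
$$Q(z,i,v)=-\log f^i(v\mid z)+V(z^{i\leftarrow v}).$$
For a training pair $(x,z)$, the *cost* of a move is
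$$c(i,v)=Q(z,i,x^i)-Q(z,i,v).\tag{2}$$
Thus the real token at position $i$ is the baseline for all proposals at that position. Holding $c$ fixed, the loss $\langle a,c\rangle=\sum_{i,v}a(i,v)c(i,v)$ is linear in the rates.

> **(PURR in brief.)** If a test exposes the current model, then **(i)** the model's own rates have positive expected cost on its teacher-forced chain, while **(ii)** correct rates have expected cost zero there. The cost therefore gives a hyperplane separating the current parameter from $w^\star$.

#### 3.1.1 PURR's decomposition property

**Intuition.** Replace the model's tokens by real ones, one at a time, in the model's own order. This turns a generated sequence into a real one, and the successive changes in score add up to the gap.

**Proposition 2 (Informal).** *The gap equals $L$ times the expected cost of the model's own move at a training pair.*

#### 3.1.2 PURR's neutrality guarantee

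**Intuition.** The teacher-forced chain leaks nothing about masked tokens [4]. At a correctly predicted position, the real token and the proposal therefore have the same conditional law, and the two terms in (2) cancel on average.

**Proposition 3 (Informal).** *Correct rates have conditional expected cost zero at every training state.*

**Remark.** This holds however poor the current rollouts are. Both propositions also concern the *learner's* states. The learner never has to visit the trajectories of $w^\star$, which is why no coverage assumption appears.

### 3.2 Algorithmic instantiation of PURR

PURR maintains an ellipsoid $\{w+M\xi:\|\xi\|\le1\}$ of candidate parameters and runs the model at its center.

**Controlling the variance.** A candidate could have exponentially larger rates than the center, which would make its cost impossible to estimate. Nonnegativity resolves this. Call a state *covered* if
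$$y_w(i,v)\ge\frac{\|M^\top\phi(z,i,v)\|}{2d}\ \text{ for every move},\qquad \sum_{i,v}y_w(i,v)\ge1.\tag{3}$$
At a covered state, every candidate's outputs are at most $3d$ times those of the center. At an uncovered data state, the constraints $a^\star\ge0$ and $|a^\star|\ge1$ already shrink the ellipsoid.

**Algorithm 1: PURR (one round).** The inputs include test features $\psi$ on complete sequences, with $\|\psi\|\le1$. Initially $w=0$ and $M=(R+\rho)I$.

1. Use $n$ fresh sequences, and one model sample for each of their prompts, to estimate $\mathcal L-\mathcal H$ and $\Delta=\mathbb E_p\psi-\mathbb E_{q_w}\psi$. Set $D=B\langle\hat\Delta/\|\hat\Delta\|,\psi\rangle$, or $D=0$ if $\hat\Delta=0$. If the estimated gap is at most $3\varepsilon$, return $w$.
2. Draw $n$ fresh training pairs.
3. If some state is uncovered, let $h=-M^\top\phi(z,i,v)$ for a move violating the first condition in (3). If only the second condition fails, let $h=-M^\top\sum_{i,v}\phi(z,i,v)$.
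4. Otherwise, for each pair, draw a move with probability $y_w(i,v)/|y_w|$ and estimate its cost $\hat c$ with two rollouts. Let $h$ be the average of $\hat c\,M^\top\nabla_w\log y_w(i,v)$.
5. Update the ellipsoid by Lemma 11 in the direction $h/\|h\|$.

Each sequence costs at most $3L$ forward passes, compared with $L$ for PUMA when it reveals one token per step.

### 3.3 Sample complexity of PURR

Write $p_\theta\propto\exp\langle\theta,\psi\rangle$. Running times count real arithmetic operations and feature evaluations.

**Theorem 4 (Main theorem, informal).** *Suppose Assumption 1 holds with a sufficiently small inverse-polynomial $\zeta$. Using*
$$\widetilde O\!\left(d^4L^2(B+L)^2\,\varepsilon^{-2}\log (2R)\right)$$
*sequences and polynomial time, PURR returns, with high probability, a single model $q_w$ such that*
$$\mathrm{KL}(p\|q_w)+\mathrm{KL}(q_w\|p_\theta)\le\mathrm{KL}(p\|p_\theta)+5\varepsilon\qquad\text{for all }\|\theta\|\le B .$$

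In particular, $q_w$ is close to $p$ whenever some $p_\theta$ is. This includes Markov random fields with constant-size factors and polynomially bounded weights. Hard constraints are allowed, because polynomially large penalties approximate them.

The number of updates does not depend on where the tests come from. A neural discriminator that inspects $w$, for example, can exhibit a gap of $\varepsilon$ only $\widetilde O(d^2\log(2R))$ times (Lemma 12).

**Corollary 5 (Verifiable tasks).** *Suppose a verifier accepts every data sequence. Under Assumption 1 with sufficiently small inverse-polynomial $\zeta$, PURR learns in polynomial time a model whose samples are accepted with probability at least $1-\varepsilon$ and have entropy at least $H(p)-5\varepsilon$. If the prompt determines the solution, no verifier is needed.*

For a concrete class, fix $N$ efficiently computable *conditions*. At each state, a condition either names a masked position or abstains. A *rule list* orders some of the conditions and attaches a token distribution to each. It is *valid* if, at every data state, some rule applies and the first applicable rule gives the true posterior. Later rules may be wrong, so instructions such as "guess only when nothing is forced" are allowed.

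**Corollary 6 (Rule lists).** *If $p$ has a valid rule list, then Theorem 4 and Corollary 5 apply with running time polynomial in $N$. The selected rules, their priorities and their distributions may all be unknown.*

When $R$ itself is moderate, the ellipsoid is unnecessary.

**Theorem 7 (Informal).** *For $\zeta=0$, stochastic gradient descent on the same linear loss, with a penalty for infeasible rates, achieves the KL guarantee in expectation from $\widetilde O(R^2L^2(B+L)^2/\varepsilon^2)$ sequences. The bound is independent of $d$.*

## 4 Discussion

**Comparison to confidence and likelihood.** One example shows how both usual training signals can fail.

**Example 8.** Draw a uniform prompt $u\in\{\pm1\}^k$ and a uniform sign $X_0$. For a hidden $b\in\{0,1\}^k$, let $X_j=X_{j-1}u_j^{b_j}$, and put $\chi=X_0X_k=\prod_ju_j^{b_j}$. A final sign $Y$ equals $+1$ with probability $3/4+\chi/8$.

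There is a valid rule list over $O(k)$ conditions that do not depend on $b$. First propagate from a revealed neighbor. Failing that, draw $X_0$ uniformly. Finally, draw $Y$ given $X_0$ and $X_k$. The law has three-variable factors, so Corollary 6 gives learning in KL. In contrast, the logits of $Y$ at the fully masked state span all $2^k$ parities as $b$ varies. Fitting every mask with linear logits therefore requires $2^k$ features.

Now take $b=(1,\dots,1)$ and let $\kappa=I(Y;\chi)>0$.

*Confidence.* Suppose the logit of $Y$ at the fully masked state is a sum of functions that each ignore some prompt bit. All such functions are orthogonal to $\chi$, so cross-entropy at that state is minimized by predicting $3/4$. Each $X_j$ has confidence $1/2$. Hence $Y$ is revealed first, and the KL error is $\kappa$ even if every other prediction is exact.

*Likelihood.* While $Y$ and some $X_j$ are masked, follow the list with probability $\lambda$ and otherwise guess $Y$ with bias $3/4$. Then $\mathcal L=H(p)+\kappa(1-\lambda^{k+1})$. Its derivative is exponentially small for $\lambda\le3/4$, so gradient flow from $\lambda=1/2$ needs exponential time.

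*PURR.* For the test $D=X_0X_kY$, the premature guess $v$ has expected cost $\mathbb E[\chi(Y-v)]=1/4$ for every $\lambda$. The logarithmic terms cancel because $Y$ and $v$ have the same marginal law.

**Discussion on the assumption.** Neither of the two natural relaxations of Assumption 1 is tractable.

**Proposition 9 (Informal).** *Assume Regev's cryptosystem [19] is secure. Tasks with a unique solution cannot be learned in polynomial time if* (a) *Assumption 1 is required only at states visited by $a^\star$, or* (b) *the rates in Assumption 1 are $a^\star=\exp\langle w^\star,\phi\rangle$.*

## 5 Conclusion

**Limitation.** The features are fixed, the polynomial bounds are large, and we report no experiments. Assumption 1 allows predictions that are too hard for one forward pass. It excludes data for which completing a partial sequence is itself intractable, such as the hard planted instances in [3]. For stochastic data, our KL guarantee is relative to the test family. We do not know whether Assumption 1 alone permits polynomial-time learning in KL.

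**Broader Perspective.** The non-leaking property of the teacher-forced chain was introduced to protect the denoiser's minimizer. It also makes each real token an unbiased reference for any position that the model chooses. With linear rates, this reference supplies enough supervision to learn the order.

## References

[1] S. Sahoo et al. Simple and effective masked diffusion language models. NeurIPS, 2024.

[2] J. Shi et al. Simplified and generalized masked diffusion for discrete data. NeurIPS, 2024.

[3] J. Kim, K. Shah, V. Kontonis, S. Kakade, S. Chen. Train for the worst, plan for the best. ICML, 2025.

[4] J. Kim, J. Geuter, D. Alvarez-Melis, S. Kakade, S. Chen. Stop training for the worst: Progressive unmasking accelerates masked diffusion training. arXiv:2602.10314.

[5] Z. Wang et al. Learning-order autoregressive models with application to molecular graph generation. ICML, 2025.

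[6] C. Hong, S. Lee, J. C. Ye. Unifying masked diffusion models with various generation orders and beyond. arXiv:2602.02112.

[7] J. H. Mohamud, M. Hasan, M. Ravanelli, Y. Bengio. Adaptive order policies for masked diffusion. arXiv:2606.00295.

[8] J. Xu et al. Scheduling thoughts: Learning the order of thought in diffusion language models. arXiv:2606.23567.

[9] F. Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444.

[10] D. Kim, A. No. The confidence shortcut: A reasoning failure mode of masked diffusion models. arXiv:2605.29123.

[11] L. Shen, G. Satta, A. Joshi. Guided learning for bidirectional sequence classification. ACL, 2007.

[12] L. Michael. Simultaneous learning and prediction. KR, 2014.

[13] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[14] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

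[15] G. Swamy, S. Choudhury, J. A. Bagnell, Z. S. Wu. Of moments and matching. ICML, 2021.

[16] B. Ziebart, J. A. Bagnell, A. Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

[17] D. Zhang et al. Generative flow networks for discrete probabilistic modeling. ICML, 2022.

[18] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.

[19] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.

[20] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 3. Springer, 1988.

[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

[22] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

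[24] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.

## A Theory

Throughout, let $B\ge1$ and $G=2B+L\log(m/\delta)$. Every value of $Q$, and every estimate of it from one rollout, lies in $[-B,G-B]$. Costs and their estimates therefore have absolute value at most $G$. Assumption 1 and the scaling of $\phi$ give $1\le|a^\star|\le R$.

### A.1 Proof of Proposition 2

We first relate the gap to divergences.

**Lemma 10.** *We have $\mathcal L(q)\ge-\mathbb E_p\log q$ and $\mathcal H(q)\le H(q)$. Consequently, (1) holds.*

*Proof.* For an order $\sigma$, let $g(\sigma\mid x)$ be its probability under the teacher-forced chain on $x$. Let $F(\sigma,x)$ be the product of the denoiser's probabilities along it. A rollout produces $(\sigma,x)$ with probability $g(\sigma\mid x)F(\sigma,x)$, so
$$q(x)=\sum_\sigma g(\sigma\mid x)F(\sigma,x).$$
Jensen's inequality gives the first claim. For the second,
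$$H(q)-\mathcal H(q)=\mathbb E_{(\sigma,x)\sim gF}\log\frac{F(\sigma,x)}{q(x)}=\mathbb E_{x\sim q}\,\mathrm{KL}\big(q(\sigma\mid x)\,\|\,g(\sigma\mid x)\big)\ge0 .$$
Since $p$ and $q$ have the same prompt distribution, the normalizer of $p_D$ cancels in $\mathbb E_p\log p_D-\mathbb E_q\log p_D$. Hence
$$\Gamma\ge\mathbb E_p\log\frac{p_D}{q}+\mathbb E_q\log\frac q{p_D}=\mathrm{KL}(p\|q)-\mathrm{KL}(p\|p_D)+\mathrm{KL}(q\|p_D).\qquad\square$$

**Proposition 2 (Formal).** *For a training pair of $q_w$,*
$$\Gamma(q_w,D)=L\,\mathbb E\sum_{i,v}g(i\mid z)f^i(v\mid z)\,c(i,v),$$
*and therefore*
$$\mathbb E\frac{\langle a_w,c\rangle}{|a_w|}\ge\frac{\Gamma(q_w,D)}L-\delta G.\tag{4}$$

*Proof.* By definition, $V(z)=\sum_{i,v}g(i\mid z)f^i(v\mid z)Q(z,i,v)$. At step $t$ of the chain, the expected cost of the model's move is thus
$$\mathbb E\big[Q(z_t,i_t,x^{i_t})-V(z_t)\big]=\mathbb E\big[-\log f^{i_t}(x^{i_t}\mid z_t)+V(z_{t+1})-V(z_t)\big].$$
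Summing over $t$ gives $\mathcal L+\mathbb EV(z_L)-\mathbb EV(z_0)$. Here $V(z_L)=D(x)$ and $\mathbb EV(z_0)=\mathcal H+\mathbb E_qD$, which proves the identity.

Removing the smoothing changes each $f^i$ with $g(i\mid z)>0$ by at most $\delta$ in total variation. Since $c(i,\cdot)$ ranges over an interval of length $G$, inequality (4) follows. $\square$

### A.2 Proof of Proposition 3

**Proposition 3 (Formal).** *For a training pair of any model, and any nonnegative rates $a$ depending only on $z$,*
$$\big|\mathbb E[\langle a,c\rangle\mid z]\big|\le G\operatorname{err}(a,z).$$

*Proof.* The policy reads only revealed tokens. The probability of reaching $z$ is therefore the same for all $x$ that extend $z$. As observed in [4], Bayes' rule then gives $x^i\sim p^i(\cdot\mid z)$. Since $Q$ is a fixed function,
$$\mathbb E[\langle a,c\rangle\mid z]=\sum_{i,v}\big(a(i)p^i(v\mid z)-a(i,v)\big)Q(z,i,v).$$
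The coefficients sum to zero. Subtracting the midpoint of the range of $Q$ replaces it by a function bounded by $G/2$, which proves the claim. $\square$

### A.3 Proof of Theorem 4

For $\varepsilon,\beta\in(0,1)$, set
$$\delta=\Big(\frac{\varepsilon}{8L(2B+L\log m+L)}\Big)^2,\qquad \tau=\frac{\varepsilon}{8LG},\qquad \rho=\frac{\tau}{12dmL},$$
$$K=\big\lceil8d(d+1)\log(2R/\rho)\big\rceil,\qquad n=\big\lceil2d^2\tau^{-2}\log(2K/\beta)\big\rceil .$$
The inequality $\delta\log(1/\delta)\le\sqrt\delta$ gives $\delta G\le\varepsilon/(8L)$, that is, $\delta\le\tau$.

We use two standard facts.

**Lemma 11.**

(i) (Shallow cuts [20].) *For a unit vector $e\in\mathbb R^d$, the set $\{\xi:\|\xi\|\le1,\ \langle e,\xi\rangle\le1/(2d)\}$ is contained in the ellipsoid with center $-e/(2d+2)$, semi-axis $(2d+1)/(2d+2)$ along $e$, and other semi-axes $\sqrt{(d^2-1/4)/(d^2-1)}$. Its volume is at most $\exp(-1/(8(d+1)))$ times that of the unit ball.*

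(ii) (Vector Hoeffding inequality [21].) *The average of $n$ independent mean-zero vectors of Euclidean norm at most $b$ has norm at least $t$ with probability at most $2\exp(-nt^2/(2b^2))$.*

Step 5 of Algorithm 1 takes the image of the ellipsoid in (i) under $\xi\mapsto w+M\xi$. In particular, $M$ stays invertible.

**Lemma 12.** *Suppose Assumption 1 holds with $\zeta\le\tau/(6d)$. Repeatedly run Steps 2–5 with tests chosen arbitrarily from the past, each satisfying $|D|\le B$ and $\Gamma(q_w,D)\ge\varepsilon$. With probability at least $1-\beta$, fewer than $K$ such updates occur.*

*Proof.* Let $W$ be the ball of radius $\rho$ around $w^\star$. It lies in the initial ellipsoid. We show that each update retains $W$ except with conditional probability $\beta/K$.

*Every point of $W$ is nearly correct.* Fix $w'\in W$ and a data state. Then $y':=y_{w'}=a^\star+r$, where $0\le r\le2\rho$ coordinatewise. Thus $y'\ge0$ and $|y'|\ge|a^\star|\ge1$. The function $\operatorname{err}$ is subadditive, and $\operatorname{err}(r,z)\le|r|\le2\rho mL$. Hence
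$$\operatorname{err}(y',z)\le(\zeta+2\rho mL)|y'|\le\frac{\tau}{3d}|y'|.\tag{5}$$
Suppose $W$ lies in the current ellipsoid. Write $w'=w+M\xi$ with $\|\xi\|\le1$, and put $y=y_w$. Then
$$y'(i,v)=y(i,v)+\langle\xi,M^\top\phi(z,i,v)\rangle.\tag{6}$$

*Step 3 always retains $W$.* Suppose a move violates the first condition in (3). Its feature vector is nonzero, since otherwise $y(i,v)=\rho>0$. So $h\ne0$, and $y'\ge0$ together with (6) gives
$$\langle h,\xi\rangle\le y(i,v)<\|h\|/(2d).$$
If only the second condition fails, then $\langle h,\xi\rangle=|y|-|y'|<0$. In both cases Lemma 11(i) applies.

*Step 4 has a separating mean.* Let $C$ be the event that a training state is covered. On $C$ we have $y>0$ and $a_w=y$, and (6) gives $y'\le(1+2d)y\le3d\,y$. Let $Z$ be the vector that one pair contributes in Step 4, with $Z=0$ outside $C$. Since $\nabla_w\log y=\phi/y$, condition (3) gives $\|Z\|\le2dG$. Averaging over the sampled move and the rollouts, and using (6),
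$$\langle\mathbb EZ,\xi\rangle=\mathbb E\Big[\mathbf 1_C\frac{\langle y',c\rangle}{|y|}\Big]-\mathbb E\Big[\mathbf 1_C\frac{\langle y,c\rangle}{|y|}\Big].$$

The weight $\mathbf 1_C/|y|$ depends only on $z$. By Proposition 3, (5) and $|y'|\le3d|y|$, the first term is at most $G\tau$. By (4) and $\varepsilon/L=8G\tau$, the second is at least $7G\tau-G\Pr[C^c]$. Therefore, if $\Pr[C^c]\le\tau$,
$$\langle\mathbb EZ,\xi\rangle\le-5G\tau\qquad\text{for every }w'\in W.$$

*Failure probability.* If $\Pr[C^c]>\tau$, the algorithm uses Step 3 except with probability $e^{-\tau n}\le\beta/K$.

If $\Pr[C^c]\le\tau$, apply Lemma 11(ii) with $b=4dG$ and $t=4G\tau$. The average of the $n$ copies of $Z$ is within $4G\tau$ of $\mathbb EZ$, except with probability $2e^{-n\tau^2/(2d^2)}\le\beta/K$. On that event, either Step 3 is used, or Step 4 gives $\langle h,\xi\rangle\le-G\tau$ for all $w'\in W$. In the latter case $h\ne0$ and the update retains $W$.

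*Counting updates.* If $K$ updates all retained $W$, then comparing volumes would give
$$\rho^d\le e^{-K/(8(d+1))}(R+\rho)^d<\rho^d,$$
a contradiction. A union bound finishes the proof. $\square$

**Theorem 4 (Formal).** *Suppose Assumption 1 holds with $\zeta\le\tau/(6d)$. With probability at least $1-2\beta$, Algorithm 1 stops within $K$ rounds, using at most $2Kn$ sequences. Its output satisfies $\Gamma(q_w,\langle\theta,\psi\rangle)\le5\varepsilon$, and hence*
$$\mathrm{KL}(p\|q_w)+\mathrm{KL}(q_w\|p_\theta)\le\mathrm{KL}(p\|p_\theta)+5\varepsilon,$$
*simultaneously for all $\|\theta\|\le B$.*

*Proof.* The one-sample estimates of $\mathcal L-\mathcal H$ and of $B\Delta$ have norm at most $G$. By Lemma 11(ii), each average has error at least $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/(8G^2)}\le\beta/(2K)$. So, with probability at least $1-\beta$, the estimated gap is within $2\varepsilon$ of the true gap for all $\|\theta\|\le B$ in each of the first $K$ rounds.

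Step 1 maximizes the estimated gap over this ball. If it stops, every true gap is at most $5\varepsilon$. If it continues, the chosen test has true gap at least $\varepsilon$. Lemma 12 bounds the number of continuing rounds, and (1) gives the KL inequality. $\square$

### A.4 Proofs of Corollaries 5 and 6

*Proof of Corollary 5.* Let $\psi$ be the indicator of acceptance and take $B=(5+L\log m)/\varepsilon$. Theorem 4 with $\theta=B$, together with Lemma 10, gives
$$H(p)-H(q_w)+B\Pr\nolimits_{q_w}[\text{rejected}]\le5\varepsilon .$$
Both claims follow, because $H(p)\ge0$ and $H(q_w)\le L\log m$.

The algorithm evaluates $\psi$ only on completions of training prompts. When the prompt determines the solution, comparison with the training sequence serves as the verifier. $\square$

*Proof of Corollary 6.* Take $d=Nm$, with basis vectors $e_{j,v}$, and set
$$\phi(z,i,v)=\frac1d\sum_{j:\ \text{condition } j\text{ names }i\text{ at }z}e_{j,v}.$$
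Let $\zeta=\tau/(6d)$ and $\Lambda=1+1/\zeta$. Neither depends on $R$. If condition $j$ has rank $r$ in the list and distribution $f_j$, set $w^\star_{j,v}=d\,\Lambda^{N-r}f_j(v)$. Give unused conditions weight zero.

An applicable rule of rank $r$ contributes total rate $\Lambda^{N-r}\ge1$. The first applicable rule contributes no error. All later rules together contribute rate at most $|a^\star|/(\Lambda-1)=\zeta|a^\star|$. Thus Assumption 1 holds with $R=dN\Lambda^N$, whose logarithm is polynomial. $\square$

### A.5 Proof of Theorem 7

Set $\rho=0$ and $\delta=T^{-1/2}$, and start from $w_1=0$ and $\theta_1=0$. In round $t\le T$, draw a fresh training pair $(x,z)$ for $q_{w_t}$ and a model sample $x'$ for the same prompt. Estimate all costs for the test $\langle\theta_t,\psi\rangle$, using one rollout per move.

Write $y=y_{w_t}$ and $a=a_{w_t}$. If the positive parts of $y$ sum to less than $1$, put $\nu(i,v)=-1$ for all moves. Otherwise put $\nu(i,v)=-\mathbf 1\{y(i,v)<0\}$. This is the distance-penalty device of [22]. Update
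$$w_{t+1}=w_t-\frac{R}{2G\sqrt T}\,s_t,\qquad s_t=\sum_{i,v}\Big(\frac{\hat c(i,v)}{|a|}+G\nu(i,v)\Big)\phi(z,i,v).$$
Let $\theta_{t+1}$ be the projection of $\theta_t+\frac{B}{2\sqrt T}(\psi(x)-\psi(x'))$ onto the ball of radius $B$.

**Theorem 7 (Formal).** *Under Assumption 1, let $\hat q=q_{w_t}$ for a uniformly random $t\le T$. For every $\|\theta\|\le B$,*
$$\mathbb E\big[\mathrm{KL}(p\|\hat q)+\mathrm{KL}(\hat q\|p_\theta)\big]\le\mathrm{KL}(p\|p_\theta)+LGR\big(4/\sqrt T+\zeta\big).$$

*Proof.* We first check that $\langle\nu,y-a^\star\rangle\ge\|y-a\|_1$. In the first case, $a\ge y$ and $|a|=1$, so
$$\langle\nu,y-a^\star\rangle=|a^\star|-\textstyle\sum y\ge1-\sum y=\|y-a\|_1 .$$
In the second case, $\langle\nu,y-a^\star\rangle=\sum_{y<0}(a^\star-y)\ge\|y-a\|_1$. Since $|\hat c|/|a|\le G$ coordinatewise, it follows that
$$\langle s_t,w_t-w^\star\rangle\ge\frac{\langle\hat c,a-a^\star\rangle}{|a|}.$$
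By (4), Proposition 3 and $|a^\star|/|a|\le R$, the conditional expectation of the right side is at least
$$\Gamma(q_{w_t},\langle\theta_t,\psi\rangle)/L-\delta G-\zeta GR .$$

Online gradient descent from zero, with gradients of norm at most $b$ and step size $r/(b\sqrt T)$, has regret at most $rb\sqrt T$ against the ball of radius $r$ [23]. This holds with or without projection onto that ball. Since $\|s_t\|\le2G$,
$$\frac1T\sum_t\mathbb E\,\Gamma(q_{w_t},\langle\theta_t,\psi\rangle)\le LG\Big(\frac{2R}{\sqrt T}+\delta+\zeta R\Big).$$
The same regret bound, applied to $\theta_t$, shows that replacing $\theta_t$ by $\theta$ adds at most $2B/\sqrt T$. Now use $R\ge1$, $2B\le G$ and (1). $\square$

### A.6 Proof of Proposition 9

Regev's public-key scheme [19] has a secret key $s\in\{0,\dots,P-1\}^k$, with $P=\mathrm{poly}(k)$. A ciphertext $(\alpha,\alpha_0)\in\{0,\dots,P-1\}^{k+1}$ decrypts to $\operatorname{dec}(\alpha_0-\langle\alpha,s\rangle)$, where $\operatorname{dec}$ is a public function on residues modulo $P$. Decryption errors have negligible probability. The scheme is semantically secure under the learning-with-errors assumption.

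**Proposition 9 (Formal).** *Assume this scheme is semantically secure. Under either relaxation* (a) *or* (b)*, no polynomial-time learner solves every task with a unique solution to accuracy $0.9$ with probability $0.9$. This holds even with efficiently computable features, polynomial $d$ and $R$, and negligible $\zeta$.*

*Proof.* We use the standard reduction from decryption to learning, as in [24]. The prompt is an encryption of a random bit, and the solution contains its decryption. An attacker can generate training sequences from the public key, up to negligible error. The features below use no secret, so a successful learner would decrypt a fresh ciphertext with probability at least $0.8$. We omit a polynomial rescaling of the features.

(a) Write the key as $\ell$ bits $b_1,\dots,b_\ell$. The solution consists of $2\ell$ zeros, indexed by $(j,b)\in[\ell]\times\{0,1\}$, followed by the decrypted bit.

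When $j-1<\ell$ tokens are revealed, give the move that writes zero at $(j,b)$ the feature $e_{j,b}$. At later states, give a single move the feature $e_0$, as follows. If the last token is masked, read a candidate key from which positions $(j,1)$ are revealed, and write the decryption under that key. Otherwise write zero at the first masked position. All other features vanish.

The parameter $w^\star=e_0+\sum_je_{j,b_j}$ spells out the key in the mask pattern and then decrypts. Along its own trajectories, its total rate is $1$ and its error is zero.

(b) The solution consists of $L=kP^2$ copies of the decrypted bit, indexed by $j=0,\dots,L-1$. Let $J=\langle\alpha,s\rangle$, computed over the integers, so that $0\le J<L$. At the fully masked state, give the move $(j,v)$ the log-rate
$$k\big(2jJ-j^2-\mathbf 1\{v\ne\operatorname{dec}(\alpha_0-j)\}\big).$$
At other data states, use $-k\,\mathbf 1\{v\ne\text{the revealed bit}\}$. Both expressions are linear in $w^\star=(s,1)$.

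Since $2jJ-j^2=J^2-(j-J)^2$, the correct move at position $J$ has nonnegative log-rate at the fully masked state, and exceeds every other log-rate there by at least $k$. At other data states, correct moves have rate $1$ and incorrect moves have rate $e^{-k}$. Thus $|a^\star|\ge1$ at every data state, and the error condition holds with $\zeta=2Le^{-k}$. $\square$
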